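# The k-Plane Algorithm from a Random Start: Limit Law, Sample Threshold and Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-plane (K-subspaces) algorithm alternates between assigning each point to the nearest of several subspaces and refitting the subspaces by PCA. Its known convergence guarantees require a good initial clustering. We determine its behavior from uniformly random initial subspaces, for a fixed number of Gaussian classes near $q$-dimensional subspaces, as $q\to\infty$. Under explicit spectral conditions, the second round sends each class to a single center, according to a random Gaussian hash. This gives the limiting probability of exact recovery. It is one for two subspaces. For $k$ classes with random loadings, order $k^2$ centers are necessary and sufficient for a constant probability of success. When the pooled covariance has an eigengap, the sample threshold is $n\asymp q^{3/2}$: below it the random initial partition is a fixed point, and one split of the sample lowers the requirement to $n\gg q$. Three noisy rounds give a differentially private algorithm that needs no non-private initialization.

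## 1 Introduction

The k-plane algorithm [4] is the analogue of Lloyd's method for data near a union of subspaces. It is central to the study of private subspace clustering by Wang, Wang and Singh [20]. Their Gibbs sampler is a randomized form of it, and their SuLQ baseline is k-plane with perturbed covariance matrices. These two methods perform best in their experiments, but neither comes with a utility guarantee. The sampler is private only at stationarity, and it is started from a non-private clustering.

Privacy by composition calls for a start that is independent of the data, followed by few rounds. This leads to a question that has been open even without privacy: does k-plane find the subspaces from a random start? The first partition has correlation only of order $q^{-1/2}$ with the classes. Moreover, each point helps to fit its own center, which tends to hold it in place.

We compute both effects to leading order and obtain three results.

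1. **A limit law** for the clustering after two rounds, and hence for the probability of exact recovery (Theorem 3.4(i)). The same data are used in every round. The subspaces may intersect, their affinity may be any constant below one, and the noise may be as large as the signal.
2. **A threshold** at $n\asymp q^{3/2}$ (Theorem 3.4(i)–(iii)). For two equally likely noiseless subspaces with all principal angles equal to $\theta\in(0,\pi/2)$, the success probability is
$$\Pr\Big[|Z|>\frac{\sqrt\pi\,q^{3/2}}{n\sin\theta}\Big]+o(1),\qquad Z\sim\mathcal N(0,1).\tag{1}$$
3. **A private algorithm** with three rounds, whose error bound matches that of Gaussian-noise private PCA with known labels (Theorem 4.1).

**Related work** Wang, Liu, So and Balzano [19] prove local convergence of k-plane and supply a spectral initialization. Lipor et al. [14] aggregate many random starts, with guarantees for the variant that performs no PCA update. Liu, Wang and Balzano [15] analyze global minimizers of the objective. Other algorithms can cluster centered Gaussian mixtures, for example [1]; our subject is k-plane itself.

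Random starts have been analyzed for two-component EM [13, 21] and for alternating minimization in phase retrieval, where Zhang [22] shows that roughly $d^{3/2}$ samples suffice. EM can fail with more components [11]. Surplus centers followed by pruning go back to Dasgupta and Schulman [7]. That a point's influence on its own center creates fixed points is known for Lloyd's method [17]. The hash that arises here is the rounding map of [10], which for two centers is the hyperplane hash of [5]. Our proofs use Meckes's eigenfunction form of Stein's method [16] and Lindeberg replacement [6].

## 2 Preliminaries

### 2.1 Notations

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For symmetric $M$, $\mathrm{Top}(M)$ is the projector onto $q$ leading eigenvectors. Ties are broken arbitrarily.

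All limits are as $q\to\infty$, and $\eta=q^{-1/2}$. The number of classes $k\ge2$, the number of centers $m\ge2$, the weights $w_j>0$ and a constant $B\ge1$ are fixed. Constants in $\lesssim$ and $O(\cdot)$ may depend on them. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for "with probability tending to one".

### 2.2 The model and the algorithm

The points $x_1,\dots,x_n\in\mathbb R^d$ are independent, with $n\le q^B$. Point $i$ has class $c_i=j$ with probability $w_j$, and then $x_i\sim\mathcal N(0,\Sigma_j)$. With $P_j=\mathrm{Top}(\Sigma_j)$, we assume for all $i\ne j$ that
$$\|\Sigma_j\|\le B,\quad \operatorname{tr}\Sigma_j\le Bq,\quad \lambda_q(\Sigma_j)-\lambda_{q+1}(\Sigma_j)\ge\tfrac1B,\quad \|P_i-P_j\|_F^2\ge\tfrac qB.\tag{2}$$
These conditions imply $\operatorname{tr}\Sigma_j\asymp q$ and $d-q\asymp d$. They put no upper bound on $d$.

The *isotropic model* is $\Sigma_j=P_j+\sigma^2(q/d)I$ with $\sigma\ge0$ fixed. After division of the data by $\sqrt q$, it is the Gaussian version of the stochastic model of [20].

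> **Algorithm 1** k-plane from a random start
>
> 1. **Input:** the data, $m$, and a fixed pruning level $0\le\rho<\min(1/m,w_1,\dots,w_k)$.
> 2. **Initialize:** draw independent uniformly random rank-$q$ projectors $A_1,\dots,A_m$.
> 3. **Assign:** send $x_i$ to the center $l$ that maximizes $x_i^\top A_lx_i$.
> 4. **Update:** delete centers with at most $\rho n$ points. Replace every other $A_l$ by $\mathrm{Top}(S_l)$, where $S_l$ is the sum of $x_ix_i^\top$ over its points.
> 5. Repeat steps 3–4, which form one *round*.

For $\rho=0$ only empty clusters are deleted. The algorithm *succeeds* if, from the third round on, its clusters are exactly the $k$ classes.

### 2.3 Differential privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal X)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal X')\in E]+\delta$ for all events $E$ and all datasets $\mathcal X,\mathcal X'$ that differ in one point [8].

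## 3 The k-plane algorithm from a random start

### 3.1 Signatures of the classes

Let $C=\sum_jw_j\Sigma_j$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and eigenvectors $e_a$. Matrix entries refer to this basis. Put $P_0=\mathrm{Top}(C)$. For symmetric $X$, define the symmetric matrix $\mathcal LX$ by
$$(\mathcal LX)_{ab}=(\mathcal LX)_{ba}=\frac{X_{ab}}{\lambda_a-\lambda_b}\quad\text{if }a\le q<b\text{ and }\lambda_a-\lambda_b\ge\eta,$$
with all other entries zero. This is the derivative of $\mathrm{Top}$ at $C$, with very small denominators removed. Set
$$H_j=\mathcal L\Sigma_j,\qquad G_{ij}=\langle\Sigma_i,H_j\rangle,\qquad Y_j=\sum_iw_iG_{ij}\frac{\Sigma_i}{\operatorname{tr}\Sigma_i},\qquad y_j=\|Y_j\|_F.$$
We call $Y_j$ the *signature* of class $j$. It is traceless, because $\langle C,H_j\rangle=0$.

Let $\Gamma_1,\dots,\Gamma_m$ be independent matrices with standard Gaussian entries. The *hash* is
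$$h^*(j)=\operatorname{argmax}_l\langle\Gamma_l,Y_j\rangle,\qquad p^*=\Pr[h^*\text{ is injective}].$$

Let $\lambda_*=(\lambda_q+\lambda_{q+1})/2$ and $d_a=|\lambda_a-\lambda_*|$. Let $\Pi_s$ project onto the $e_a$ with $d_a\le s$.

**Definition 3.1.** *The model is*

- **non-degenerate** *if $y_j\ge(q+\max_i|G_{ij}|)/(B\sqrt q)$ for all $j$;*
- **gapped** *if $\lambda_q-\lambda_{q+1}\ge1/B$;*
- **regular** *if both of the following hold:*
  - *(R1) $\operatorname{rank}\Pi_s\le Bqs$ for $\eta\le s\le1/(3B)$;*
  - *(R2) for each $j$ and each fixed $M$, $\ \min_{0\le c\le B}\|\Pi_{M\eta}(\Sigma_j-cI)\Pi_{M\eta}\|_F=o(y_jq^{-1/4})$.*

A gapped model is regular, since these projectors vanish. An isotropic model is gapped if all principal angles between the class subspaces and some common subspace are at most a fixed $\theta<\pi/4$. Indeed, the min-max principle gives a gap of at least $\cos2\theta$. Regularity lets us treat random models that have no gap.

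### 3.2 The limit law and the threshold

Let $f_l(x)$ indicate that the initial subspaces assign $x$ to center $l$. Write $\mathbb E_x$ for expectation over a fresh point, with the initial subspaces fixed. Define
$$p_{lj}=\mathbb E_x[f_l\mid\text{class }j],\qquad F_l=m\,\mathbb E_x[f_l(x)xx^\top]-C,\qquad \Lambda_{lj}=\langle H_j,F_l\rangle.$$
Let $\mu_m$ be the expected maximum of $m$ independent standard normals. A bar denotes an average over $l$.

**Lemma 3.2** (The first assignment). *In a regular non-degenerate model,*
$$p_{lj}=1/m+O_P(\eta),\qquad\|F_l\|=O_P(\eta),\qquad\|F_l\|_F=O_P(1).$$
*Moreover, the Prokhorov distance between the laws of the following two arrays tends to zero:*
$$\Big(\frac{\Lambda_{lj}}{y_j}\Big)_{l,j}\qquad\text{and}\qquad\Big(\frac{m\mu_m}{m-1}\cdot\frac{\langle\Gamma_l-\bar\Gamma,Y_j\rangle}{y_j}\Big)_{l,j}.$$

Let $A_l^+$ be the centers after the first round, and put
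$$\kappa_j=2\sum_{a\le q<b}\frac{(\Sigma_j)_{aa}(\Sigma_j)_{bb}}{\lambda_a-\lambda_b}.$$

**Lemma 3.3** (The second assignment). *In a gapped non-degenerate model with $n\gg q$, there are random numbers $\alpha_i$ such that, uniformly in $i$ and $l$,*
$$x_i^\top A_l^+x_i=\alpha_i+\Lambda_{lc_i}+f_l(x_i)\frac{m\kappa_{c_i}}n+o_P\Big(\sqrt q+\frac{q^2}n\Big).\tag{3}$$
*For a single fresh point, the same formula holds without the third term and with error $o_P(\sqrt q)$.*

The second term in (3) has order $\sqrt q$ and depends on the point only through its class. The third has order $q^2/n$ and rewards a point for staying where it is. Comparing them gives the main theorem.

**Theorem 3.4.** *Assume the model is non-degenerate.*

*(i) Suppose that either*

- *(a) the model is gapped and $n\gg q^{3/2}$, or*
- *(b) the model is regular, $n\gtrsim q^2$ and $\rho>0$.*

*There is a map $h:[k]\to[m]$, determined by the initial subspaces, whose law is within $o(1)$ of that of $h^*$ in total variation. W.h.p. the second assignment sends $x_i$ to $h(c_i)$, for all $i$ in case (a) and for all but $o(n)$ indices in case (b). Algorithm 1 succeeds with probability $p^*+o(1)$.*

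*(ii) Suppose the model is gapped and $q\ll n\ll q^{3/2}$. Then w.h.p. no point ever leaves its initial cluster, and every cluster holds a $1/m+o(1)$ fraction of every class.*

*(iii) Suppose the model is gapped, $n\gg q$ and $\rho>0$. Run the first round on one half of the data and all later rounds on the other half. With probability $p^*+o(1)$, the centers after the second and every later round label all $n$ points correctly.*

### 3.3 Two subspaces

**Corollary 3.5.** *Consider the isotropic model with $k=m=2$ and $\rho=0$. Let $\theta_1,\dots,\theta_q$ be the principal angles.*

*(a) Suppose $\sum_a\sin^22\theta_a\gtrsim q$. Suppose also that $w_1\ne w_2$, or that $\max_a\theta_a$ is bounded away from $\pi/2$. Then Algorithm 1 succeeds w.h.p. if $n\gg q^{3/2}$, and fails w.h.p. if $q\ll n\ll q^{3/2}$.*

*(b) If in addition $w_1=w_2$, then for all $n\gg q$ the success probability is*
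$$\Pr\big[|Z|>\sqrt{\pi/2}\;\kappa_1/(ny_1)\big]+o(1).$$
*For equal angles and $\sigma=0$ this is (1).*

*(c) For two independent uniformly random subspaces with $w_1=w_2$ and $2q\le d\lesssim q$, Algorithm 1 succeeds w.h.p. if $n\gtrsim q^2$.*

### 3.4 Many subspaces

Write $D_j=P_0\Sigma_j(I-P_0)$.

**Corollary 3.6** (Fixed arrangements). *Suppose the model is gapped, and that*
$$\Big\|\sum_jv_j\Sigma_j\Big\|_F\ge\frac{|v|\sqrt q}B\quad(v\in\mathbb R^k),\qquad\|D_i-tD_j\|_F\ge\frac{\sqrt q}B\quad(i\ne j,\ t\ge0).$$
*Then it is non-degenerate, and $p^*\to1$ as $m\to\infty$, uniformly in large $q$.*

**Corollary 3.7** (Random loadings). *Let $w_j=1/k$, $d/q\to\alpha\in(1,\infty)$, and $\Sigma_j=U_jU_j^\top+\sigma^2(q/d)I$, where the $U_j\in\mathbb R^{d\times q}$ have independent $\mathcal N(0,1/d)$ entries. Let $n\gtrsim q^2$ and $\rho>0$. The success probability converges to*
$$p(k,m)=\Pr\Big[j\mapsto\operatorname{argmax}_l\Big(g_{lj}-\frac1k\sum_ig_{li}\Big)\text{ is injective}\Big],$$
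*where the $g_{lj}$ are independent standard normals. For $m\ge k$ and absolute constants $c_1,c_2>0$,*
$$1-\frac{k(k-1)}{2m}\le p(k,m)\le c_1e^{-c_2k^2/m}.$$

### 3.5 Discussion

With the usual choice $m=k$, the success probability in Corollary 3.7 is exponentially small in $k$. Unsuccessful runs are still useful, because their second assignment merges classes and does not split them. For $m=2$, the hash separates classes $i$ and $j$ with probability $\angle(Y_i,Y_j)/\pi$. If these angles are bounded below, intersecting the second-round partitions of $O(\log k)$ independent runs therefore separates all classes with probability at least $0.99$. This gives a guarantee for an ensemble that, unlike the one analyzed in [14], uses PCA updates.

Surplus centers do not always help. Take three distinct lines in the plane, all within less than $\pi/4$ of a common line and none equal to their principal axis. Tensor their projectors with $I_q$. The three signatures are nonzero multiples of one matrix, so two of them point in the same direction. Hence $p^*=0$ for every $m$.

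## 4 Private subspace clustering in three rounds

The next algorithm is the SuLQ method [3] of [20, Appendix E], with a random start and a noisy pruning step.

> **Algorithm 2** Private k-plane
>
> 1. **Input:** as in Algorithm 1, with $\rho>0$, and $\varepsilon,\delta\in(0,1)$.
> 2. **Noise calibration:** put $L=2Bq$ and $\tau=6L\sqrt{2\ln(4/\delta)}/\varepsilon$. Shrink every point to squared norm at most $L$.
> 3. **Iteration:** run three rounds of Algorithm 1. In each round, add independent $\mathcal N(0,\tau^2)$ noise to every entry of $S_l$ and to $L$ times every cluster size. Prune by the noisy sizes, and apply $\mathrm{Top}$ to the symmetrized noisy matrices.
> 4. **Output:** the remaining subspaces.

**Theorem 4.1.** *Algorithm 2 is $(\varepsilon,\delta)$-differentially private on all inputs. Put*
$$\zeta=\frac{\tau\sqrt d}n\asymp\frac{q\sqrt{d\ln(4/\delta)}}{n\varepsilon}.$$
*Suppose the model is non-degenerate, and is either gapped with $\zeta\to0$, or regular with $d\lesssim q$ and $\zeta\lesssim\eta$. On an event of probability $p^*+o(1)$, the output consists of $k$ projectors that label every point correctly and satisfy, after reordering,*
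$$\|\hat P_j-P_j\|=O_P\big(\sqrt{q/n}+\zeta\big).$$

This is the usual bound for Gaussian-noise PCA [9] applied to one class with its labels known. For comparison, the guarantee of [20] for the stochastic model needs nearly orthogonal subspaces and a sample size exponential in $q$.

## 5 Conclusion

From a random start, k-plane hashes the classes in two rounds, provided that the class signal exceeds each point's influence on its own center. The results are asymptotic in $q$, with $k$ and $m$ fixed. They do not cover degenerate arrangements, such as exactly orthogonal subspaces. We have not verified regularity for three or more isotropic random subspaces of equal weight. The sample threshold without a gap, and the Gibbs sampler of [20] at finite $\varepsilon$, are left open.

## References

[1] P. Anderson, M. Bafna, R.-D. Buhai, P. Kothari, D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

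[2] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.*, 2014.

[3] A. Blum, C. Dwork, F. McSherry, K. Nissim. Practical privacy: the SuLQ framework. *PODS*, 2005.

[4] P. Bradley, O. Mangasarian. k-plane clustering. *J. Global Optim.*, 2000.

[5] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[6] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.

[7] S. Dasgupta, L. Schulman. A two-round variant of EM for Gaussian mixtures. *UAI*, 2000.

[8] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[9] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. *STOC*, 2014.

[10] A. Frieze, M. Jerrum. Improved approximation algorithms for MAX k-CUT and MAX BISECTION. *Algorithmica*, 1997.

[11] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NIPS*, 2016.

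[12] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

[13] J. Kwon, W. Qian, C. Caramanis, Y. Chen, D. Davis. Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT*, 2019.

[14] J. Lipor, D. Hong, Y. S. Tan, L. Balzano. Subspace clustering using ensembles of K-subspaces. *Inf. Inference*, 2021.

[15] H. Liu, P. Wang, L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766.

[16] E. Meckes. On the approximate normality of eigenfunctions of the Laplacian. *Trans. AMS*, 2009.

[17] N. Slonim, E. Aharoni, K. Crammer. Hartigan's K-means versus Lloyd's K-means: is it time for a change? *IJCAI*, 2013.

[18] S. Szarek. Condition numbers of random matrices. *J. Complexity*, 1991.

[19] P. Wang, H. Liu, A. M.-C. So, L. Balzano. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. *ICML*, 2022.

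[20] Y. Wang, Y.-X. Wang, A. Singh. Differentially private subspace clustering. *NIPS*, 2015.

[21] Y. Wu, H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.*, 2021.

[22] T. Zhang. Phase retrieval by alternating minimization with random initialization. *IEEE Trans. Inf. Theory*, 2020.

[23] I. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.

## Appendix A  Basic estimates

The standard facts (F1)–(F6) are stated in Appendix F.

**Proposition A.1.** *Assume (R1). If $\|X\|\le b$, $\|X\|_F\lesssim b\sqrt q$ and $\eta\le s\le1/(3B)$, then*
$$\sum_a\frac{|Xe_a|^2}{\max(d_a,s)^2}\lesssim\frac{b^2q}s.$$
*In particular $\|H_j\|_F\lesssim q^{3/4}$.*

*Proof.* Indices with $d_a>1/(3B)$ contribute $O(\|X\|_F^2)$. Split the others into dyadic ranges of $d_a$ and apply (R1). For the last claim, take $X=\Sigma_j$ and $s=\eta$, and note that $\lambda_a-\lambda_b=d_a+d_b$ when $a\le q<b$. ∎

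Let $A$ be a uniformly random rank-$q$ projector. For a unit vector $\theta$, the variance of $\theta^\top A\theta$ is
$$\nu^2=\frac{2q(d-q)}{d^2(d+2)}\asymp\frac q{d^2}.$$
Put $W=(A-\frac qdI)/\nu$. By rotation invariance, $\mathbb E\langle W,X\rangle^2=\frac d{d-1}\|X\|_F^2$ for traceless symmetric $X$. Since $W$ is traceless, $\langle W,X\rangle=O_P(\|X\|_F)$ for every deterministic $X$.

**Proposition A.2.** *For any sequence of traceless symmetric $X$ with $\|X\|_F=1$, $\langle W,X\rangle$ converges in law to $\mathcal N(0,1)$.*

*Proof.* Let $\partial_{ab}$ differentiate along rotation of $A$ in the $(a,b)$ coordinate plane, and let $u=\langle A,X\rangle$. Then
$$\sum_{a<b}\partial_{ab}^2u=-2du,\qquad V:=\sum_{a<b}(\partial_{ab}u)^2=2\|AX-XA\|_F^2.$$
Integration by parts gives $2d\,\mathbb E[u\varphi(u)]=\mathbb E[V\varphi'(u)]$. In particular $\mathbb EV=2d\,\mathbb Eu^2\asymp q/d$.

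The function $\sqrt V$ is $O(1)$-Lipschitz in the rotation that defines $A$. By (F2) its variance is $O(1/d)=o(\mathbb EV)$. Hence $V/\mathbb EV\to1$ in $L^1$. The characteristic function $\chi$ of the standardized $u$ therefore satisfies $\chi'(t)=-t\chi(t)+o(1)$ locally uniformly, which gives the claim. ∎

Let $W_l$ correspond to the initial projector $A_l$. By independence and the Cramér–Wold device, any fixed number of variables $\langle W_l,X\rangle$, with traceless $X$ of bounded Frobenius norm, are asymptotically jointly Gaussian.

## Appendix B  Proof of Lemma 3.2

Write $\hat x=x/|x|$. Let $T=\hat x^\top\hat x'$ for two independent data points. By (F1), $\mathbb ET^8\lesssim q^{-4}$, also conditionally on their classes. For any function $u$ of a point and its class, Cauchy–Schwarz gives
$$\|\mathbb E_x[u\,\hat x\hat x^\top]\|_F^2=\mathbb E[u(x)u(x')T^2]\lesssim\eta^2\|u\|_{L^2}^2.\tag{4}$$

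**Step 1: cluster proportions.** For a random projector $A$, split its range into its intersection with $e_1^\perp$ and one further direction. This gives
$$A_{22}=\beta_1+(1-A_{11})\beta_2,$$
where $(\beta_1,\beta_2,1-\beta_1-\beta_2)$ is Dirichlet$(\frac{q-1}2,\frac12,\frac{d-q-1}2)$ and independent of $A_{11}$.

Replacing $A_{11}$ by an independent copy changes $A_{22}$ by an amount of mean $O(\nu/d)$ that does not involve $\beta_1$. Given $\beta_2\le1/2$, the variable $\beta_1$ is log-concave with standard deviation of order $\nu$, so its density is $O(1/\nu)$. Also $\Pr[\beta_2>1/2]=O(1/d)$.

Making this replacement in all $m$ projectors therefore changes the label of $e_2$ with probability $O(1/d)$. The new label is independent of the label of $e_1$. Thus $\operatorname{Cov}(f_l(e_1),f_l(e_2))=O(1/d)$.

Apply (F4) to $f_l-1/m$. Evaluating its kernel at $t=0$ shows $b_0=O(1/d)$, so the kernel is $O(t^2+1/d)$. Averaging over two points of class $j$ gives $\mathbb E(p_{lj}-1/m)^2\lesssim1/q$.

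**Step 2: norms of $F_l$.** In class $j$ write $x=\Sigma_j^{1/2}g$ with $g$ standard normal. Put $K_{lj}=\mathbb E_g[(gg^\top-I)f_l(x)]$. Then
$$F_l=\sum_jw_j\big(m\Sigma_j^{1/2}K_{lj}\Sigma_j^{1/2}+(mp_{lj}-1)\Sigma_j\big).$$
Cauchy–Schwarz gives $\|K_{lj}\|_F\le\sqrt2$, so $\|F_l\|_F=O_P(1)$. It remains to show $\|K_{lj}\|=O_P(\eta)$.

For $l'\ne l$ let $X=\Sigma_j^{1/2}(W_l-W_{l'})\Sigma_j^{1/2}$. We claim
$$\|X\|=O_P(\sqrt q),\qquad q/\|X\|_F=O_P(1).\tag{5}$$
The first bound follows from $\|\Sigma_j^{1/2}A_l\Sigma_j^{1/2}\|=O_P(q/d)$. This is trivial for $d<4q$. For $d\ge4q$, write $A_l=\Xi(\Xi^\top\Xi)^{-1}\Xi^\top$ with $\Xi$ Gaussian, and apply (F3). For the second bound, Proposition A.2 shows that $g^\top Xg/|x|^2$ tends in law to $\mathcal N(0,2)$. Hence $q/|g^\top Xg|=O_P(1)$. On the other hand, $g^\top Xg=\operatorname{tr}X+O_P(\|X\|_F)$ and $\operatorname{tr}X=O_P(\sqrt q)$. This proves (5).

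Now fix the initial subspaces and a unit vector $v$. Obtain $g'$ from $g$ by resampling its $v$-coordinate. Then
$$v^\top K_{lj}v=\mathbb E\big[((v^\top g)^2-1)\big(f_l(\Sigma_j^{1/2}g)-f_l(\Sigma_j^{1/2}g')\big)\big].$$
The last factor vanishes unless $g^\top Xg$ and $g'^\top Xg'$ differ in sign for some $l'$.

For each $l'$, condition on the components $g_V,g_V'$ in $V=\operatorname{span}(v,Xv)$. They determine the difference of the two quadratic forms, which is at most $\|X\|(|g_V|+|g'_V|)^2$ in absolute value. The compression of $X$ to $V^\perp$ has squared Frobenius norm at least $\|X\|_F^2-4\|X\|^2$. By (5) and (F1), the conditional density of $g^\top Xg$ is $O(1/\|X\|_F)$. Consequently
$$|v^\top K_{lj}v|\lesssim\sum_{l'\ne l}\|X\|/\|X\|_F=O_P(\eta),$$
uniformly in $v$.

**Step 3: linearization.** For a unit vector $\theta$, let $z_l=\theta^\top W_l\theta$ and
$$R(\theta)=f_l(\theta)-\frac1m-\frac{\mu_m}{m-1}(z_l-\bar z).$$
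If $z$ were standard Gaussian, this function of $z$ would have $L^2$ norm at most one. It would also be orthogonal to constants and linear functions.

For unit vectors with a fixed inner product $t$, Proposition A.2 shows that $(z,z')$ tends to a Gaussian pair with correlation $t^2$. Second moments converge too, so the products below are uniformly integrable. The Hermite expansion gives
$$\limsup\mathbb E[R(\theta)R(\theta')]\le t^4.$$
Now let $b_r$ be the coefficients of $R$ in (F4). Their sum is at most $1+o(1)$, so $\limsup b_1\le3t^2$ for every $t>0$. Hence $b_1\to0$.

For a deterministic function $u$ with $\mathbb E_xu=0$, the term $b_0$ drops out, and
$$\mathbb E\big(\mathbb E_x[uR(\hat x)]\big)^2\le\|u\|_{L^2}^2\Big\|\sum_{r\ge1}b_rQ_{2r}(T)\Big\|_{L^2}\lesssim\|u\|_{L^2}^2\Big(\frac{b_1}q+\frac1{q^2}\Big).\tag{6}$$

Take $u=x^\top H_jx$. It has mean zero, and $\Lambda_{lj}=m\,\mathbb E_x[uf_l]$. In class $i$, write $u=G_{ij}|x|^2/\operatorname{tr}\Sigma_i+u'$. By (F1), Proposition A.1 and non-degeneracy,
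$$\|u\|_{L^2}\lesssim\sqrt q\,y_j,\qquad\|u'\|_{L^2}\lesssim q^{3/4}+\eta\max_i|G_{ij}|=o(\sqrt q\,y_j).$$
By (4), $\|\mathbb E_x[u\hat x\hat x^\top]-Y_j\|_F=o(y_j)$. Together with (6), this yields
$$\Lambda_{lj}=\frac{m\mu_m}{m-1}\langle W_l-\bar W,Y_j\rangle+o_P(y_j).$$
Proposition A.2 completes the proof. ∎

## Appendix C  The second assignment

### C.1 Proof of Lemma 3.3

We include the symmetrized noise $N_l$ of Algorithm 2, assuming $\zeta\to0$. Algorithm 1 is the case $N_l=0$ and $\zeta=0$. With noise, we prove (3) for each fixed $i$.

Let $M_l=\frac mn(S_l+N_l)$, so that $A_l^+=\mathrm{Top}(M_l)$. By Lemma 3.2 and (F3),
$$\|M_l-C\|=O_P(\epsilon_n),\qquad\epsilon_n=\eta+\sqrt{q/n}+\zeta\to0.\tag{7}$$

Choose a smooth compactly supported $\psi$ that equals $1$ on $[\lambda_q-\frac1{4B},B+1]$ and $0$ below $\lambda_{q+1}+\frac1{4B}$. Its support and derivatives can be bounded uniformly in $q$. Then $\mathrm{Top}(M)=\psi(M)$ whenever $\|M-C\|\le\frac1{4B}$, and $D\psi(C)=\mathcal L$.

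The Fourier representation $\psi(M)=\int\hat\psi(t)e^{itM}dt$ and Duhamel's formula give two bounds. First, the self-adjoint map $D\psi(M)$ is uniformly bounded in both the spectral and the Frobenius norm. Second,
$$\|D\psi(M)[X]-D\psi(M')[X]\|\lesssim\|M-M'\|\,\|X\|.\tag{8}$$

**Step 1: class averages.** Fix $j$, put $\Psi(M)=\langle\Sigma_j,\psi(M)\rangle$, and condition on the initial subspaces. The gradient of $\Psi$ is $D\psi(M)[\Sigma_j]$. It has spectral norm $O(1)$ and Frobenius norm $O(\sqrt q)$.

Adding one point $x$ changes $\Psi(M_l)$ by $O(|x|^2/n)$. By (F2),
$$\operatorname{Var}\Psi(M_l)\lesssim q^2/n+\zeta^2=o(q).$$

To find the mean, replace the indicators $f_l(x_i)$, one at a time, by independent Bernoulli$(1/m)$ variables. After all replacements, the mean of $\Psi$ is a number $a_j$ that does not depend on $l$. Define
$$\varphi_M(x)=\frac nm\Big[\Psi\Big(M+\frac mnxx^\top\Big)-\Psi(M)\Big].$$
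Let $M^{[i]}$ be the $i$-th hybrid matrix with point $i$ omitted. It is independent of that point, and
$$\mathbb E\Psi(M_l)-a_j=\frac mn\sum_i\mathbb E\Big[\Big(f_l(x_i)-\frac1m\Big)\varphi_{M^{[i]}}(x_i)\Big].\tag{9}$$

Substituting $x^\top H_jx$ for $\varphi_M(x)$ in (9) gives exactly $\Lambda_{lj}$. Let $u(x)=\varphi_M(x)-x^\top H_jx$. Since $\nabla\varphi_M(x)=2D\psi(M+\frac mnxx^\top)[\Sigma_j]\,x$, inequality (8) gives
$$|\nabla u(x)|\lesssim|x|\Big(\|M-C\|+\frac{|x|^2}n\Big),\qquad u(0)=0.$$
Put $e=\|M-C\|+q/n$. Within each class, $u$ has mean $O(qe)$ and, by (F2), standard deviation $O(\sqrt q\,e)$. Therefore
$$\big|\mathbb E_x[(f_l-1/m)u]\big|\lesssim\Big(q\max_{j'}|p_{lj'}-1/m|+\sqrt q\Big)e.$$
The factor in parentheses is $O_P(\sqrt q)$ by Lemma 3.2. By (F3), $\max_i\mathbb E\|M^{[i]}-C\|\lesssim\|F_l\|+\sqrt{q/n}+\zeta$. We conclude that
$$\langle\Sigma_j,A_l^+\rangle=a_j+\Lambda_{lj}+o_P(\sqrt q).\tag{10}$$

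**Step 2: a fresh point.** The matrix $A_l^+-P_0$ has rank at most $2q$. By (7) its Frobenius norm is $O_P(\sqrt q\,\epsilon_n)$. For a fresh $x$ of class $j$, (F1) gives
$$x^\top(A_l^+-P_0)x=\langle\Sigma_j,A_l^+-P_0\rangle+o_P(\sqrt q).$$
With (10), this proves the claim for fresh points, with $\alpha=x^\top P_0x-\langle\Sigma_j,P_0\rangle+a_j$.

**Step 3: a data point.** Let $A_l^{(i)}$ be the center computed without $x_i$. It is independent of $(x_i,c_i)$. W.h.p. $\max_i|x_i|^2\lesssim q$, so (7) holds simultaneously for all the leave-one-out matrices. Also $\langle\Sigma_j,A_l^+-A_l^{(i)}\rangle=O(q/n)$.

Step 2 therefore applies to $x_i^\top A_l^{(i)}x_i$ for each fixed $i$. A union bound in (F1) makes the error uniform in $i$, at size $O_P(\sqrt q\,\epsilon_n\log n)$. For $\zeta=0$ this is $O_P((1+q/\sqrt n)\log n)=o_P(\sqrt q+q^2/n)$.

Finally, (8) gives, uniformly in $i$,
$$x_i^\top(A_l^+-A_l^{(i)})x_i=f_l(x_i)\frac mn\Big(\langle x_ix_i^\top,\mathcal L(x_ix_i^\top)\rangle+o_P(q^2)\Big).$$
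In class $j$, the inner product is a quartic Gaussian polynomial with mean $\kappa_j+2G_{jj}=\kappa_j+O(q)$. Its gradient is $O(|x|^3)$, so its variance is $O(q^3)$. By (F1) and $n\le q^B$, it equals $\kappa_j+o_P(q^2)$ uniformly in $i$. This proves (3). ∎

### C.2 Linearization without a gap

**Lemma C.1.** *Let the model be regular and non-degenerate, and fix $K\ge1$. Uniformly over symmetric $E$ with $\|E\|\le K\eta$ and $\|E\|_F\le K$, the matrix $D=\mathrm{Top}(C+E)-P_0$ satisfies*
$$\|D\|_F\lesssim q^{1/4},\qquad\langle\Sigma_j,D\rangle=\langle H_j,E\rangle+o(y_j).$$

*Proof.* Constants may depend on $K$, but not on the fixed number $M\ge2K$ used below. Put $P'=\mathrm{Top}(C+E)$ and $\Pi=\Pi_{M\eta}$.

Suppose $a\le q$ and $d_a\ge2K\eta$. Project the identity $(C+E-\lambda_a)e_a=Ee_a$ by $I-P'$. On the range of $I-P'$, the eigenvalues of $C+E$ are at most $\lambda_*+K\eta$. Hence $|De_a|\le2|Ee_a|/d_a$. The same bound holds for $a>q$, on projecting by $P'$. Proposition A.1 gives
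$$\|D(I-\Pi)\|_F^2\lesssim\sqrt q/M.\tag{11}$$
Taking $M=2K$ and using (R1) gives $\|D\|_F^2\lesssim\sqrt q$.

Take $c$ from (R2), and write $\Sigma_j-cI=X_1+X_2+X_3$. Here $X_1=\Pi(\Sigma_j-cI)\Pi$. The matrices $X_2$ and $X_3$ are the off-diagonal and diagonal blocks of the rest, relative to $P_0$. Since $\operatorname{tr}D=0$, it suffices to treat these three terms.

*The term $X_1$.* By (R2), $|\langle X_1,D\rangle|=o(y_j)$. Also
$$|\langle\mathcal LX_1,E\rangle|\le\eta^{-1}\|X_1\|_F\cdot K\eta\sqrt{\operatorname{rank}\Pi}=o(y_j).$$

*The term $X_2$.* Since $P'$ commutes with $C+E$, for $a\le q<b$ we have
$$(\lambda_a-\lambda_b)D_{ab}=E_{ab}-(ED-DE)_{ab}.$$
Every nonzero entry of $X_2$ has an index outside the window $\Pi$. Thus the truncation in $\mathcal L$ is inactive, and $\|\mathcal LX_2\|_F^2\lesssim q^{3/2}/M$ by Proposition A.1. It follows that
$$|\langle X_2,D\rangle-\langle\mathcal LX_2,E\rangle|\lesssim\|\mathcal LX_2\|_F\|E\|\|D\|_F\lesssim\sqrt{q/M}.$$

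*The term $X_3$.* The diagonal blocks of $D$ equal those of $(I-2P_0)D^2$. Moreover $\|X_3\|\lesssim1$ and $\Pi X_3\Pi=0$. By (11),
$$|\langle X_3,D\rangle|\lesssim\|D(I-\Pi)\|_F\|D\|_F\lesssim\sqrt{q/M}.$$

Since $H_j=\mathcal LX_1+\mathcal LX_2$ and $y_j\gtrsim\sqrt q$, letting $q\to\infty$ and then $M\to\infty$ proves the lemma. ∎

## Appendix D  Proofs of the theorems

**Lemma D.1.** *Let $n\gg q$. Suppose an assignment agrees with an injective map $h$ on all but $o(n)$ points, and the other centers are deleted. Then w.h.p. the updated centers, and those of all later rounds, label every point correctly. For a fixed number of rounds, the same holds with noise if $\zeta\to0$.*

*Proof.* Fix $\beta>0$. By (F3) and a union bound, w.h.p. every set of at most $\beta n$ points satisfies
$$\Big\|\sum x_ix_i^\top\Big\|\lesssim q+n\beta\log(e/\beta).$$
Hence $\|S_{h(j)}/n-w_j\Sigma_j\|=o_P(1)$. By the gap in (2), the updated center is within $o_P(1)$ of $P_j$ in spectral norm.

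By (2), $\langle\Sigma_j,P_j-P_{j'}\rangle\ge q/(2B^2)$ for $j'\ne j$. By (F1), w.h.p. every point of class $j$ satisfies $x^\top(P_j-P_{j'})x\ge q/(4B^2)$ and $|x|^2\le2Bq$. So the next assignment is exact. Without noise, the following update gives centers with the same property, and the iteration is then stationary. With noise, repeat the argument in each round. ∎

**Proof of Theorem 3.4.** Define $h(j)=\operatorname{argmax}_l\Lambda_{lj}$. By Lemma 3.2 its law approaches that of $h^*$. Moreover, the winning margin exceeds $\beta y_j$ with a probability whose lower limit tends to one as $\beta\to0$. Errors of size $o_P(y_j)$ therefore do not affect the winner.

*(i)(a).* Here $\kappa_j\lesssim q^2$, so the last two terms of (3) are $o_P(\sqrt q)$ uniformly. Every point goes to $h(c_i)$.

*(i)(b).* Let $E=\frac mnS_l-C$. By Lemma 3.2, (F3) and a second-moment bound, $\|E\|=O_P(\eta)$ and $\|E\|_F=O_P(1)$. Since $\|x^\top H_jx\|_{L^2}\lesssim\sqrt q\,y_j$, we also have
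$$\langle H_j,E\rangle=\Lambda_{lj}+O_P(y_j\sqrt{q/n}).$$
Lemma C.1 gives $\langle\Sigma_j,A_l^+-P_0\rangle=\Lambda_{lj}+o_P(y_j)$ and $\|A_l^+-P_0\|_F=O_P(q^{1/4})$. Symmetrization and contraction give
$$\mathbb E\sup_{\|X\|_F\le1}\frac1n\sum_i|\langle x_ix_i^\top-\Sigma_{c_i},X\rangle|\lesssim1+\frac q{\sqrt n}\lesssim1.$$
Thus, for all but $o(n)$ points, $x_i^\top(A_l^+-P_0)x_i$ is within $q^{1/3}$ of $\langle\Sigma_{c_i},A_l^+-P_0\rangle$ for every $l$. These points go to $h(c_i)$.

In both cases, w.h.p. no center is deleted in the first round, and exactly those outside the image of $h$ are deleted in the second. If $h$ is injective, Lemma D.1 gives success. Otherwise fewer than $k$ centers remain, and the algorithm fails.

*(ii).* In a gapped model, $G$ is positive semidefinite with entries $O(q)$. Hence $y_j\lesssim\sqrt q$ and $\Lambda_{lj}=O_P(\sqrt q)$.

Non-degeneracy forces $\max_i|G_{ij}|\gtrsim q$. By Cauchy–Schwarz $G_{jj}\gtrsim q$, and so $\|D_j\|_F^2\gtrsim q$. Both $\langle\Sigma_j,P_0\rangle$ and $\langle\Sigma_j,I-P_0\rangle$ are at least $\|D_j\|_F^2/B$. Therefore $\kappa_j\gtrsim q^2$.

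The third term of (3) now dominates the second term and the error, so the second assignment repeats the first. The class proportions follow from $p_{lj}\to1/m$.

*(iii).* The points of the second half are fresh. By Lemma 3.3 and Markov's inequality, all but $o(n)$ of them go to $h(c_i)$. Conclude as in (i). The last paragraph of the proof of Lemma D.1 applies to all $n$ points. ∎

**Proof of Theorem 4.1.** Given the previous releases, each point's assignment depends only on that point. Replacing one point changes the vector of all matrices $S_l$ and all scaled sizes by at most $2L$ in Euclidean norm. By the Gaussian mechanism [8, Theorem A.1], each round is $(\varepsilon/3,\delta/3)$-private. Composition proves privacy.

W.h.p. no point is shrunk, and the noise in the cluster sizes is $o(n)$.

In the gapped case, $\zeta\to0$ implies $n\gg q^{3/2}$. Appendix C.1 and Markov's inequality show that the second assignment follows $h$ on all but $o(n)$ points.

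In the regular case, $\zeta\lesssim\eta$ implies $n\gtrsim q^2$. The matrix $\frac mnN_l$ has spectral norm $O_P(\eta)$ and Frobenius norm $O_P(1)$. Its inner product with $H_j$ is $O_P(\zeta\|H_j\|_F/\sqrt d)=o_P(\sqrt q)$. So the proof of (i)(b) applies with this matrix added to $E$.

If $h$ is injective, Lemma D.1 makes the third assignment exact. The last released matrices, divided by $n$, are then within $O_P(\sqrt{q/n}+\zeta)$ of $w_j\Sigma_j$. The gap in (2) gives the error bound. ∎

## Appendix E  Proofs of the corollaries

**Proof of Corollary 3.5.** Decompose the pair of subspaces into principal planes. Apart from the shift $\sigma^2q/d$, the eigenvalues of $C$ in plane $a$ are $(1\pm r_a)/2$, where
$$r_a=(1-4w_1w_2\sin^2\theta_a)^{1/2}.$$
The gap is $\min_ar_a$. The off-diagonal entry of $P_1$ in this plane has magnitude $w_2\sin(2\theta_a)/(2r_a)$. Put $g=\sum_{r_a\ge\eta}\sin^2(2\theta_a)/(2r_a^3)$. Then
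$$G_{11}=w_2^2g,\quad G_{12}=-w_1w_2g,\quad G_{22}=w_1^2g,\qquad w_1Y_1=-w_2Y_2=\frac{w_1^2w_2^2\,g}{(1+\sigma^2)q}(P_1-P_2).$$
So the model is non-degenerate when $g\gtrsim q$. The signatures point in opposite directions, which gives $p^*=1$. Part (a) follows from Theorem 3.4.

For (b), equal weights give $H_2=-H_1$ and $\kappa_1=\kappa_2$. By (a) and passage to subsequences, we may assume $n\asymp q^{3/2}$. Let $\Delta=\Lambda_{11}-\Lambda_{21}$. Outside an event of vanishing probability, (3) leaves two cases. If $|\Delta|>2\kappa_1/n$, the classes separate exactly. Otherwise no point moves. Since $\mu_2=1/\sqrt\pi$, Lemma 3.2 shows that $\Delta/y_1$ tends in law to $2\sqrt{2/\pi}\,Z$. This proves the general formula.

For equal angles and $\sigma=0$,
$$G_{11}=\frac{q\sin^2\theta}{2\cos\theta},\qquad\kappa_1=qG_{11},\qquad y_1=\frac{G_{11}\sin\theta}{\sqrt{2q}},$$
which gives (1).

For (c), the cosines $r_a$ are distributed as the singular values of $\Xi_1(\Xi^\top\Xi)^{-1/2}$. Here $\Xi$ is a $d\times q$ Gaussian matrix and $\Xi_1$ is its top square block. By (F3) and (F5), w.h.p. the $i$-th smallest cosine has order $i/q$ for all $\sqrt q\le i\le q/2$.

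This gives (2), (R1) and $g\gtrsim q\log q$. Hence $y_j\gtrsim\sqrt q\log q$. Condition (R2) follows, since its left side is $O(q^{1/4})$ by (R1). Apply Theorem 3.4(i)(b) with a small $\rho>0$. A successful run deletes no center, so it coincides with the run for $\rho=0$. ∎

**Proof of Corollary 3.6.** For nonzero $v\in\mathbb R^k$, the first hypothesis gives
$$\Big\|\sum_jv_jY_j\Big\|_F\gtrsim\frac{|Gv|}{\sqrt q}\ge\frac{v^\top Gv}{|v|\sqrt q}\gtrsim\frac{\|\sum_jv_jD_j\|_F^2}{|v|\sqrt q}.$$
Coordinate vectors $v$ give $y_j\asymp\sqrt q$, hence non-degeneracy. Taking $v_i=1$ and $v_j=-y_i/y_j$, with the other entries zero, shows that distinct signatures have correlation at most a constant $r<1$.

Let $z_l=\langle\Gamma_l,Y_i\rangle/y_i$ and $z_l'=\langle\Gamma_l,Y_j\rangle/y_j$. As $m\to\infty$, each sequence has maximum $(1+o_P(1))\sqrt{2\log m}$. On the other hand,
$$\max_l(z_l+z_l')\le\big(\sqrt{2+2r}+o_P(1)\big)\sqrt{2\log m}.$$
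Since $\sqrt{2+2r}<2$, the two maximizers differ with probability tending to one. ∎

**Proof of Corollary 3.7.** Condition (2) holds w.h.p., by (F3) and the concentration of $\langle P_i,P_j\rangle$ around $q^2/d$.

Write the singular value decomposition $[U_1,\dots,U_k]=\sum_as_ae_av_a^\top$. The frame $(v_a)$ is Haar distributed in $\mathbb R^{kq}$ and independent of $(s_a,e_a)$. Let $J_j$ project onto the $j$-th block of coordinates. Then
$$(\Sigma_j-C)_{ab}=s_as_b\,\xi^j_{ab},\qquad\xi_{ab}^j=v_a^\top(J_j-I/k)v_b,\qquad\mathbb E(\xi^j_{ab})^2\lesssim1/q.$$

*Regularity.* The ratio $q/\min(d,kq)$ has a limit in $(0,1)$, so $\lambda_*$ lies inside the Marchenko–Pastur bulk. Thus (F6) gives (R1) for large $B$. With $c=\lambda_*$ and $M=q^{1/10}$, the norm in (R2) is $O_P(M)=o_P(q^{1/4})$. It is no larger for fixed $M$. So (R2) will follow from $y_j\gtrsim\sqrt q$.

*Signatures.* Condition on $(s_a,e_a)$. We have
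$$G_{ij}=\sum_{a\le q<b}u_{ab}\,\xi^i_{ab}\xi^j_{ab},\qquad u_{ab}=\frac{2s_a^2s_b^2}{\lambda_a-\lambda_b}\mathbf 1\{\lambda_a-\lambda_b\ge\eta\}.$$
W.h.p. $\max u_{ab}\lesssim\sqrt q$ and $\sum u_{ab}\gtrsim q^2$. For $a\neq b$,
$$\mathbb E\,\xi^i_{ab}\xi^j_{ab}=\frac{q(\mathbf 1_{i=j}-1/k)}{(kq-1)(kq+2)}.$$
Hence $\mathbb EG_{ij}=g_0(\mathbf 1_{i=j}-1/k)$ with $g_0\gtrsim q$. For fixed $t\in\mathbb R^k$, the function $\sqrt{t^\top Gt}$ is $O(q^{1/4})$-Lipschitz in the frame, and is unchanged by sign flips of the $v_a$. By (F2) its variance is $o(1)$. Polarization gives $G_{ij}=g_0(\mathbf 1_{i=j}-1/k+o_P(1))$.

Gaussian second-moment calculations give $\operatorname{tr}\Sigma_j=(1+\sigma^2+o_P(1))q$ and
$$\langle\Sigma_i-C,\Sigma_j-C\rangle=q(\mathbf 1_{i=j}-1/k+o_P(1)).$$
Therefore $y_j\asymp g_0/\sqrt q$, the model is non-degenerate, and distinct signatures have correlation tending to $-1/(k-1)$. Theorem 3.4(i)(b), applied conditionally on the loadings, gives the limit $p(k,m)$.

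*Bounds on $p(k,m)$.* The correlations are negative, so Slepian's inequality bounds each pairwise collision probability by $1/m$. This gives the lower bound.

For the upper bound we may assume that $k$ is large and $m\le k^2$. The row means of $(g_{lj})$ are independent of the row-centered array. With probability at least $1/2$, they are all at most $k^{-1/4}$ in absolute value. Call a column of the uncentered array *clear* if its two largest entries differ by more than $2k^{-1/4}$. When the row means are this small, centering preserves the maximizer of every clear column.

The uncentered columns are independent. Each is clear with probability $1-o(1)$, because the top gap among $m\le k^2$ normals has order at least $(\log k)^{-1/2}$. So at least $k/2$ columns are clear, except with probability $e^{-\Omega(k)}$. The maximizers are uniform and independent of which columns are clear. Thus
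$$p(k,m)\le2\Big(e^{-\Omega(k)}+\prod_{i<k/2}(1-i/m)\Big)\le c_1e^{-c_2k^2/m}.\qquad∎$$

## Appendix F  Concentration theorems and other standard facts

**(F1) Gaussian polynomials.** Let $x\sim\mathcal N(0,\Sigma_j)$ and let $X$ be symmetric.

- For $t\ge1$, $|x^\top Xx-\langle\Sigma_j,X\rangle|\lesssim t\|X\|_F$ except with probability $e^{-t}$.
- $|x|^2$ has variance $O(q)$, and lies in $[\frac12\operatorname{tr}\Sigma_j,2\operatorname{tr}\Sigma_j]$ except with probability $e^{-\Omega(q)}$.
- For Gaussian polynomials of fixed degree, every fixed $L^p$ norm is at most a constant times the $L^2$ norm.
- A quadratic polynomial in a standard Gaussian vector, with quadratic part $X\ne0$ satisfying $\|X\|\le\|X\|_F/2$, has density at most $1/(2\|X\|_F)$. Indeed, its characteristic function is bounded in modulus by $\det(I+4t^2X^2)^{-1/4}\le(1+t^2\|X\|_F^2)^{-1}$.

**(F2) Variance inequalities.** We use the Efron–Stein inequality and the Gaussian Poincaré inequality $\operatorname{Var}u(x)\le\|\Sigma\|\,\mathbb E|\nabla u|^2$ for $x\sim\mathcal N(0,\Sigma)$. A function on $SO(d)$ that is $b$-Lipschitz in Frobenius norm has variance $O(b^2/d)$ under Haar measure.

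**(F3) Gaussian matrices.**

- A matrix with $N$ independent $\mathcal N(0,\Sigma)$ columns has norm at most $\sqrt{\operatorname{tr}\Sigma}+\|\Sigma\|^{1/2}(\sqrt N+t)$, except with probability $e^{-t^2/2}$.
- A standard $d\times q$ Gaussian matrix has least singular value at least $\sqrt d-\sqrt q-t$, except with the same probability.
- For $N$ points of class $j$, $\mathbb E\|\sum_i(x_ix_i^\top-\Sigma_j)\|\lesssim\sqrt{Nq}+q$ [12].

Symmetrization and the contraction principle extend the last bound. If $n\ge q$ and the triples $(x_i,c_i,\chi_i)$ are independent, with $\chi_i\in[0,1]$, then
$$\mathbb E\Big\|\sum_i\big(\chi_ix_ix_i^\top-\mathbb E\chi_ix_ix_i^\top\big)\Big\|\lesssim\sqrt{nq}.$$

**(F4) Kernels on the sphere** [23]. Let $R$ be an even, mean-square continuous random function on $S^{d-1}$ with rotation-invariant law. Then
$$\mathbb E R(\theta)R(\theta')=\sum_{r\ge0}b_rQ_{2r}(\theta^\top\theta'),\qquad b_r\ge0,\qquad\sum_rb_r=\mathbb ER(\theta)^2.$$
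Here $Q_r(t)=\mathbb E(t+i\sqrt{1-t^2}\,\xi)^r$ is the normalized Gegenbauer polynomial, and $\xi$ is a coordinate of a uniform point of $S^{d-2}$. This formula gives $Q_0=1$, $Q_2(t)=(dt^2-1)/(d-1)$, and
$$|Q_{2r}(t)|\le t^2+\frac1{d-1}\quad(r\ge1),\qquad|Q_{2r}(t)|\le2t^4+\frac6{(d-1)^2}\quad(r\ge2).$$

**(F5) Small singular values** [18]. For $i\le q/2$, the $i$-th smallest singular value of a standard $q\times q$ Gaussian matrix lies between two absolute constant multiples of $i/\sqrt q$, except with probability $O(e^{-\Omega(i^2)})$.

**(F6) Local Marchenko–Pastur law** [2]. Consider a normalized Wishart matrix with both dimensions of order $q$ and a convergent aspect ratio. Fix a compact subinterval of the interior of its limiting bulk. W.h.p. every interval in it of length $s\ge q^{-1/2}$ contains $O(qs)$ eigenvalues.
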